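# Viscosity method for hierarchical variational inequalities and inclusions with inverse strongly monotone vector fields on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the viscosity forward–backward method for a hierarchical variational inequality on a Hadamard manifold. The constraint set consists of the fixed points of a nonexpansive mapping $T$ that also solve a monotone inclusion $\mathbf 0\in M(x)+F(x)$. The existing convergence theorem assumes that the forward step $\exp(-\lambda M)$ is nonexpansive. We assume instead that $M$ is inverse strongly monotone on bounded sets. For viscosity parameters $\alpha_n$ satisfying the usual conditions, and step sizes $\lambda_n$ with $\alpha_n=o(\lambda_n^2)$ and $\lambda_n^4=O(\alpha_n)$, we prove that every bounded sequence of iterates converges to the solution. Boundedness is automatic if $T$ has bounded range, if $F$ has bounded domain, or if $\sup_n\lambda_n^4/\alpha_n$ is small enough. Among nonincreasing parameter sequences with $1/\alpha_{n+1}-1/\alpha_n$ bounded, both step size conditions are necessary for convergence on all such problems. We also recover the earlier theorem without its hypothesis on the iterates and give an application to nonsmooth optimization.

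**MSC:** 47J22; 47J25; 47H05; 49J40

**Keywords:** Viscosity method; Hierarchical variational inequality; Variational inclusion; Inverse strongly monotone vector field; Forward–backward method; $\phi$-contraction; Hadamard manifold

## 1 Introduction

Let $K$ be a closed convex subset of a Hilbert space, and let $M$ and $F$ be a single-valued and a set-valued monotone operator. The associated variational inclusion is the problem

$$\text{find } x\in K \text{ such that } 0\in M(x)+F(x). \tag{1}$$

For $M=0$ it is solved by the proximal point method [16]. In general one alternates a forward step for $M$ with a resolvent step for $F$. The standard hypothesis is that $M$ is inverse strongly monotone, which makes the forward step nonexpansive for small step sizes. Under this hypothesis, Takahashi et al. [21] approximated solutions of (1) that are also fixed points of a nonexpansive mapping $T$. The viscosity method of Moudafi [15] and Xu [22] uses a contraction $f$ to select a particular fixed point, characterized by a variational inequality.

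On a Hadamard manifold $\mathbb M$, the common solution problem was treated by Al-Homidan et al. [1], and viscosity methods were developed in [2, 3]. Filali et al. [9] combined the two. For $\Gamma=\operatorname{Fix}(T)\cap(M+F)^{-1}(\mathbf 0)\neq\emptyset$ and a $\phi$-contraction $f$, they considered the hierarchical variational inequality problem (HVIP)

$$\text{find } x^\star\in\Gamma \text{ such that } \langle \exp_{x^\star}^{-1}f(x^\star),\exp_{x^\star}^{-1}x\rangle\le 0,\quad\forall x\in\Gamma, \tag{2}$$

and the iteration

$$v_n=J^F_{\lambda_n}\big[\exp_{u_n}(-\lambda_nM(u_n))\big],\qquad u_{n+1}=\exp_{f(u_n)}\big((1-\alpha_n)\exp^{-1}_{f(u_n)}T(v_n)\big) \tag{3}$$

with constant $\lambda_n$. Their convergence theorem [9, Theorem 2] assumes that the ratios $\phi(d(u_n,p))/d(u_n,p)$, $p\in\Gamma$, stay away from $1$. Following [1], it also assumes that

$$d\big(\exp_x(-\lambda M(x)),\exp_y(-\lambda M(y))\big)\le(1-\eta)\,d(x,y),\qquad \eta\in[0,1), \tag{4}$$

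for all $x,y\in K$ and $\lambda>0$.

Condition (4) is restrictive. Letting $\lambda\to\infty$ shows that $\|M\|$ is constant, and in a Euclidean space that $M$ itself is constant. If (4) is imposed for a single $\lambda$ with $\eta>0$, then (1) has at most one solution, and there is nothing left for (2) to select. Nor does nonexpansiveness of the forward step follow from the familiar hypotheses. Foglia and Colao [10] observed that it can fail for gradients of smooth convex functions on the hyperbolic plane. Ghirardelli et al. [11] obtained it in constant negative curvature under additional invertibility assumptions on $\nabla M$.

Related results that avoid (4) concern other questions or other methods. For gradient fields, [6, 8] give complexity bounds and stationarity of cluster points for proximal and projected gradient methods. For variational inequalities, [13] uses Tseng-type schemes, which require a second evaluation of the vector field.

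Our aim is to prove convergence of (3) itself when $M$ is only inverse strongly monotone on bounded sets. The step size conditions are

$$\frac{\alpha_n}{\lambda_n^2}\to0\qquad\text{and}\qquad L:=\sup_n\frac{\lambda_n^4}{\alpha_n}<\infty. \tag{5}$$

Under (5) and the usual conditions on $\{\alpha_n\}$, Theorem 1 shows that bounded iterates converge to the solution of (2). The iterates are bounded if $T(K)$ or the domain of $F$ is bounded, or if $L$ is small enough. No lower bound on the curvature is needed. The theorem also covers constant steps under (4), without the hypothesis on the ratios. Theorem 2 shows that (5) is necessary for convergence on all such problems when both parameter sequences are nonincreasing and $1/\alpha_{n+1}-1/\alpha_n$ is bounded.

The main ingredient is Proposition 3. On bounded sets, a forward–backward step increases the distance to a solution by a factor of at most $1+O(\lambda^4)$, although the forward step alone may increase distances by a relative amount of order $\lambda^2$. This gain is essential, because an error of order $\lambda_n^2$ cannot be absorbed by the viscosity term when $\alpha_n=o(\lambda_n^2)$. To our knowledge, neither this estimate nor the range (5) has appeared before.

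Section 2 collects the geometric and averaging tools. Section 3 contains the main results. Sections 4 and 5 give consequences and an application to nonsmooth optimization. The examples in Sect. 6 prove the necessity of (5).

## 2 Preliminaries

Throughout, $\mathbb M$ is a finite dimensional Hadamard manifold with metric $\langle\cdot,\cdot\rangle$ and distance $d$, and $K\subseteq\mathbb M$ is nonempty, closed and geodesically convex. Closed balls are compact and convex. We write $\Pi_{y,x}:T_x\mathbb M\to T_y\mathbb M$ for parallel transport along the geodesic from $x$ to $y$. Both $\Pi_{y,x}$ and $\exp_x^{-1}y$ depend smoothly on $(x,y)$, and the gradient of $d^2(\cdot,y)$ at $x$ is $-2\exp_x^{-1}y$. In proofs, $C$ denotes a constant that may change from line to line.

**Proposition 1** ([4, 17]) *Let $x,y,z\in\mathbb M$.*

(i) *We have $\|\exp_x^{-1}y-\exp_x^{-1}z\|\le d(y,z)$, that is,*

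$$d^2(x,y)+d^2(x,z)-2\langle\exp_x^{-1}y,\exp_x^{-1}z\rangle\le d^2(y,z). \tag{6}$$

*Adding two such inequalities gives*

$$d^2(x,y)\le\langle\exp_x^{-1}z,\exp_x^{-1}y\rangle+\langle\exp_y^{-1}z,\exp_y^{-1}x\rangle. \tag{7}$$

(ii) *For geodesics $\gamma_1,\gamma_2$, the function $t\mapsto d(\gamma_1(t),\gamma_2(t))$ is convex. If $\gamma:[0,1]\to\mathbb M$ is the geodesic from $x$ to $y$, then*

$$d^2(z,\gamma(t))\le(1-t)d^2(z,x)+t\,d^2(z,y)-t(1-t)d^2(x,y). \tag{8}$$

(iii) *The projection $P_Q$ onto a nonempty closed convex set $Q$ is nonexpansive. A point $p\in Q$ equals $P_Q(x)$ if and only if $\langle\exp_p^{-1}x,\exp_p^{-1}q\rangle\le0$ for all $q\in Q$.*

(iv) *The fixed point set of a nonexpansive self mapping of $K$ is closed and convex.*

**Definition 1** A set-valued vector field $F$ with domain $D(F)$ is *monotone* if

$$\langle\xi,\exp_x^{-1}y\rangle+\langle\zeta,\exp_y^{-1}x\rangle\le0,\qquad\forall\xi\in F(x),\ \zeta\in F(y).$$

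Its *resolvent* of order $\lambda>0$ is $J_\lambda^F(y)=\{v:\lambda^{-1}\exp_v^{-1}y\in F(v)\}$.

**Proposition 2** ([14]) *If $F$ is monotone, then $J=J^F_\lambda$ is single-valued and firmly nonexpansive on its domain. The latter means that*

$$t\mapsto d\big(\exp_x(t\exp_x^{-1}J(x)),\exp_y(t\exp_y^{-1}J(y))\big)$$

*is nonincreasing on $[0,1]$. In particular, $J$ is nonexpansive.*

**Definition 2** A mapping $f:K\to K$ is a *$\phi$-contraction* if $d(f(x),f(y))\le\phi(d(x,y))$ for all $x,y\in K$, where $\phi:[0,\infty)\to[0,\infty)$ is continuous and $\phi(s)<s$ for $s>0$.

By the theorem of Boyd and Wong [7], a $\phi$-contraction of a nonempty complete metric space has exactly one fixed point.

Estimates of the following type are well known; see [12, 19]. We prove the form that we need.

**Lemma 1** *For each closed ball $B$ there is $c>0$ such that, for all $x,y,z\in B$,*

(i) $\|\Pi_{z,y}\Pi_{y,x}-\Pi_{z,x}\|\le c\,d(x,y)\,d(y,z)$;

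(ii) $\|\exp_y^{-1}z-\exp_y^{-1}x-\Pi_{y,x}\exp_x^{-1}z\|\le c\,d(x,y)\,d(x,z)\,\big(d(x,y)+d(x,z)\big)$.

*Proof* A smooth function $\Phi(a,b)$ of two vectors that vanishes whenever $a=0$ or $b=0$ satisfies

$$\Phi(a,b)=\int_0^1\!\!\int_0^1\partial_a\partial_b\Phi(sa,tb)[a,b]\,ds\,dt.$$

For (i), apply this to $\Phi(a,b)=I-\Pi_{y,z}\Pi_{z,x}\Pi_{x,y}$, where $x=\exp_ya$ and $z=\exp_yb$.

For (ii), apply it to $\Phi(a,b)=\Pi_{x,y}\exp_y^{-1}z+a-b$, where $y=\exp_xa$ and $z=\exp_xb$. By the Jacobi equation, the differential of $\exp_y$ at $\exp_y^{-1}x$ equals $\Pi_{x,y}+O(\|a\|^2)$. Hence $\partial_b\Phi(a,0)=O(\|a\|^2)$, and so $\partial_a\partial_b\Phi(0,0)=0$. The mixed derivative in the integral is therefore $O(\|a\|+\|b\|)$. In both parts, compactness makes the bounds uniform in the base point. □

**Lemma 2** *If $\gamma_1,\gamma_2:[0,1]\to\mathbb M$ are geodesics and $d(\gamma_1(t),\gamma_2(t))$ is constant, then $\gamma_2'(0)=\Pi_{\gamma_2(0),\gamma_1(0)}\gamma_1'(0)$.*

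*Proof* Let $c_t:[0,1]\to\mathbb M$ be the geodesic from $\gamma_1(t)$ to $\gamma_2(t)$, and let $Y=\partial_tc_t|_{t=0}$. The energy of $c_t$ is constant. In its second variation the boundary terms vanish and the curvature term is nonnegative. Thus $\int_0^1\|Y'\|^2\le0$, and $Y$ is parallel. □

The next lemma uses the Riemannian center of mass [12]. A measure $\mu$ is called $T$-invariant if its image under $T$ is $\mu$.

**Lemma 3** *Let $T:K\to K$ be nonexpansive, let $Q\subseteq K$ be closed and convex, and let $p\in Q\cap\operatorname{Fix}(T)$. Suppose that $\xi\in T_p\mathbb M$ satisfies $\langle\xi,\exp_p^{-1}q\rangle\le0$ for all $q\in Q\cap\operatorname{Fix}(T)$. Then*

$$\int\langle\xi,\exp_p^{-1}x\rangle\,d\mu(x)\le0$$

*for every $T$-invariant Borel probability measure $\mu$ with compact support in $Q$.*

*Proof* The continuous function $d(x,p)-d(T(x),p)$ is nonnegative and has integral zero, so it vanishes on $\operatorname{supp}\mu$. For $t\in(0,1)$ put $\sigma_t(x)=\exp_p(t\exp_p^{-1}x)$. For $x\in\operatorname{supp}\mu$ we obtain

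$$d(p,T(\sigma_t(x)))\le t\,d(p,T(x)),\qquad d(T(\sigma_t(x)),T(x))\le(1-t)\,d(p,T(x)).$$

Uniqueness of geodesics gives $T(\sigma_t(x))=\sigma_t(T(x))$.

The function $V_t(z)=\int d^2(z,\sigma_t(x))\,d\mu(x)$ is smooth, coercive and strictly convex. Let $b_t$ be its unique minimizer. Choose $R$ with $\operatorname{supp}\mu\subseteq\bar B(p,R)$. Projection onto $Q\cap\bar B(p,tR)$ does not increase $V_t$, so $b_t$ belongs to this set. By invariance,

$$V_t(T(b_t))=\int d^2\big(T(b_t),\sigma_t(T(x))\big)\,d\mu=\int d^2\big(T(b_t),T(\sigma_t(x))\big)\,d\mu\le V_t(b_t).$$

Hence $b_t\in Q\cap\operatorname{Fix}(T)$. By Lemma 1(ii), uniformly on $\operatorname{supp}\mu$,

$$\exp_{b_t}^{-1}\sigma_t(x)=\Pi_{b_t,p}\big(t\exp_p^{-1}x-\exp_p^{-1}b_t\big)+O(t^3).$$

The left side has integral zero because $\nabla V_t(b_t)=\mathbf 0$. Thus $\exp_p^{-1}b_t=t\int\exp_p^{-1}x\,d\mu+O(t^3)$. Take the inner product with $\xi$, divide by $t$, and let $t\to0$. □

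We use the following conditions on a sequence $\{\alpha_n\}\subset(0,1)$:

(A₁) $\alpha_n\to0$;

(A₂) $\sum_n\alpha_n=\infty$;

(A₃) $\sum_n|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_{n+1}/\alpha_n\to1$.

For a real sequence $\{x_k\}$, define

$$\pi_{n,k}=\prod_{i=k+1}^n(1-\alpha_i),\qquad\omega_{n,k}=\alpha_k\pi_{n,k},\qquad\mathcal A_n[x_k]=\sum_{k=0}^n\omega_{n,k}x_k.$$

**Lemma 4** *Assume* (A₁)–(A₃).

(i) *We have $\mathcal A_n[1]\to1$ and $\limsup_n\mathcal A_n[x_k]\le\limsup_kx_k$. If $x_k\ge0$ and $0<\theta\le1$, then $\mathcal A_n[x_k^\theta]\le(\mathcal A_n[x_k])^\theta$. If $x_k\ge0$, $\sup_n\mathcal A_n[x_k]<\infty$ and $y_k\to0$, then $\mathcal A_n[x_ky_k]\to0$.*

(ii) *If $s_{k+1}\le(1-\alpha_k)s_k+\alpha_kx_k$ for all large $k$, then $s_{n+1}\le\mathcal A_n[x_k]+o(1)$.*

(iii) *If $\{x_k\}$ is bounded, then $\mathcal A_n[x_{k+1}-x_k]\to0$.*

*Proof* We have $\sum_{k=0}^n\omega_{n,k}=1-\pi_{n,-1}$. By (A₂), $\pi_{n,k}\to0$ for each fixed $k$, so any finite number of terms contributes $o(1)$. These facts and Hölder's inequality give (i). Iterating the recursion gives (ii).

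By summation by parts, the absolute value of the average in (iii) is at most

$$\sup_k|x_k|\Big(\omega_{n,0}+\alpha_n+\sum_{k=1}^n\pi_{n,k}|\alpha_k-\alpha_{k-1}|+\sum_{k=1}^n\omega_{n,k}\alpha_{k-1}\Big).$$

The last sum tends to zero by (i). The other sum tends to zero by dominated convergence under the first alternative in (A₃), and by (i) under the second. □

## 3 Main results

Let $M:K\to T\mathbb M$ be a continuous vector field, and let $F$ be a monotone vector field with $D(F)\subseteq K$. Put

$$G_\lambda(x)=\exp_x(-\lambda M(x)),\qquad S_\lambda=J_\lambda^F\circ G_\lambda,\qquad Z=(M+F)^{-1}(\mathbf 0).$$

We consider only step sizes $\lambda$ for which $S_\lambda$ is defined on all of $K$. This requirement, which is implicit in [9], ensures that the iteration makes sense. The mapping $S_\lambda:K\to K$ is then continuous, and the definition of the resolvent gives $\operatorname{Fix}(S_\lambda)=Z$.

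**Algorithm 1** Let $f,T:K\to K$, $u_0\in K$, $\alpha_n\in(0,1)$ and $\lambda_n>0$. For $n\ge0$, compute

$$v_n=S_{\lambda_n}(u_n),\qquad u_{n+1}=\exp_{f(u_n)}\big((1-\alpha_n)\exp_{f(u_n)}^{-1}T(v_n)\big).$$

The following hypothesis takes the place of (4).

**Assumption 1** The field $M$ is *inverse strongly monotone on bounded sets*: for each closed ball $B$ there is $\beta>0$ such that

$$\langle M(x)-\Pi_{x,y}M(y),-\exp_x^{-1}y\rangle\ge\beta\|M(x)-\Pi_{x,y}M(y)\|^2,\qquad\forall x,y\in K\cap B.$$

Such a field is monotone and locally Lipschitz. Every locally Lipschitz gradient of a convex function on $\mathbb M$ is an example; see Lemma 8.

**Lemma 5** *Let Assumption 1 hold. For each closed ball $B$ there is $c>0$ such that, for all $u,v,p\in K\cap B$ and $h=d(u,v)$,*

$$\langle\Pi_{v,u}M(u)-\Pi_{v,p}M(p),\exp_v^{-1}p\rangle\le c\,\big(h^2+d(v,p)\,h^{3/2}\big). \tag{9}$$

*Proof* For $q\in K\cap B$ put

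$$E(q)=\langle\Pi_{v,u}M(u)-\Pi_{v,q}M(q),\exp_v^{-1}q\rangle,\qquad s=d(v,q),\qquad\Delta=M(u)-\Pi_{u,q}M(q).$$

Since $M$ is bounded on $K\cap B$, Lemma 1 gives

$$\|\Pi_{v,u}\Pi_{u,q}M(q)-\Pi_{v,q}M(q)\|\le C(s+h)h,\qquad\|\exp_v^{-1}q-\Pi_{v,u}\exp_u^{-1}q\|\le Ch.$$

Therefore

$$\begin{aligned}E(q)&\le\langle\Delta,\exp_u^{-1}q\rangle+Ch\|\Delta\|+C(s+h)hs\\&\le-\beta\|\Delta\|^2+Ch\|\Delta\|+C(s+h)hs\le C(h^2+hs^2).\end{aligned} \tag{10}$$

Let $\rho=d(v,p)$. If $h=0$ or $\rho\le\sqrt h$, then (10) with $q=p$ proves (9).

Otherwise, let $\gamma:[0,\rho]\to K\cap B$ be the unit speed geodesic from $v$ to $p$. Since $M$ is monotone, the function

$$s\mapsto\frac{E(\gamma(s))}{s}=\langle\Pi_{v,u}M(u),\gamma'(0)\rangle-\langle M(\gamma(s)),\gamma'(s)\rangle$$

is nonincreasing. Applying (10) at the intermediate point $q=\gamma(\sqrt h)$, we get

$$\frac{E(p)}{\rho}\le\frac{E(q)}{\sqrt h}\le Ch^{3/2}.\qquad\square$$

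**Proposition 3** *Let Assumption 1 hold. For each closed ball $B$ there are $\bar\lambda,\kappa>0$ with the following property. If $0<\lambda\le\bar\lambda$, $u\in K\cap B$, $p\in Z\cap B$, $v=S_\lambda(u)$ and $h=d(u,v)$, then*

$$d^2(v,p)\le(1+\kappa\lambda^4)\,d^2(u,p)-\tfrac12h^2, \tag{11}$$

$$d^2(v,p)\le d^2(u,p)+\kappa\,(\lambda h^{3/2}+\lambda^2h). \tag{12}$$

*Proof* Let $\lambda\le1$, $y=G_\lambda(u)$ and $\rho=d(v,p)$. Since the resolvent is nonexpansive,

$$\rho\le d(y,G_\lambda(p))\le d(u,p)+\lambda\big(\|M(u)\|+\|M(p)\|\big). \tag{13}$$

Thus $u,v,y,p$ lie in a ball that depends only on $B$ and $M$. We apply Lemmas 1 and 5 in this ball.

As $\exp_u^{-1}y=-\lambda M(u)$, Lemma 1(ii) yields

$$\exp_v^{-1}u=\exp_v^{-1}y+\lambda\Pi_{v,u}M(u)+e,\qquad\|e\|\le C(\lambda h^2+\lambda^2h).$$

We have $\lambda^{-1}\exp_v^{-1}y\in F(v)$ and $-M(p)\in F(p)$. Monotonicity of $F$ gives

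$$\langle\exp_v^{-1}y,\exp_v^{-1}p\rangle\le\lambda\langle M(p),\exp_p^{-1}v\rangle=-\lambda\langle\Pi_{v,p}M(p),\exp_v^{-1}p\rangle.$$

Combining these relations with (6) and (9), we obtain

$$\begin{aligned}\rho^2&\le d^2(u,p)-h^2+2\langle\exp_v^{-1}u,\exp_v^{-1}p\rangle\\&\le d^2(u,p)-h^2+2\lambda\langle\Pi_{v,u}M(u)-\Pi_{v,p}M(p),\exp_v^{-1}p\rangle+2\rho\|e\|\\&\le d^2(u,p)-(1-C_1\lambda)h^2+C_1\rho\,(\lambda h^{3/2}+\lambda^2h).\end{aligned}$$

Choose $\bar\lambda\le1$ with $C_1\bar\lambda\le1/4$. Since $\rho$ is bounded, (12) follows. By Young's inequality,

$$C_1\rho\,(\lambda h^{3/2}+\lambda^2h)\le\tfrac14h^2+C\lambda^4(\rho^4+\rho^2)\le\tfrac14h^2+C_2\lambda^4\rho^2.$$

Hence $(1-C_2\lambda^4)\rho^2\le d^2(u,p)-\frac12h^2$. Decrease $\bar\lambda$ so that $C_2\bar\lambda^4\le1/2$. Then (11) holds for every $\kappa\ge2C_2$. □

**Lemma 6** *Let $\{\lambda_k\}$ be a bounded sequence of step sizes, and let $x_k\to x$ in $K$. If $d(x_k,S_{\lambda_k}(x_k))/\lambda_k\to0$, then $x\in Z$.*

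*Proof* Put $z_k=S_{\lambda_k}(x_k)$ and $\xi_k=\lambda_k^{-1}\exp_{z_k}^{-1}G_{\lambda_k}(x_k)\in F(z_k)$. Then $z_k\to x$, and Lemma 1(ii) gives

$$\|\xi_k+\Pi_{z_k,x_k}M(x_k)\|\le C\,d(x_k,z_k)/\lambda_k\to0.$$

Thus $\xi_k\to-M(x)$. Put $\lambda=\lambda_0$, $y=G_\lambda(x)$ and $v=S_\lambda(x)$. Apply monotonicity to $\xi_k\in F(z_k)$ and $\lambda^{-1}\exp_v^{-1}y\in F(v)$, and let $k\to\infty$. Since $-\lambda M(x)=\exp_x^{-1}y$, we get

$$\langle\exp_x^{-1}y,\exp_x^{-1}v\rangle+\langle\exp_v^{-1}y,\exp_v^{-1}x\rangle\le0.$$

By (7), $v=x$. □

The next lemma allows us to treat the setting of [9] in the same proof.

**Lemma 7** *Suppose that $G_\lambda$ has Lipschitz constant less than $1$, or that $G_{\lambda'}$ is nonexpansive for some $\lambda'>\lambda$. Then $S_\lambda$ is nonexpansive, and $d(S_\lambda(u),p)<d(u,p)$ for all $p\in Z$ and $u\in K\setminus Z$.*

*Proof* The first case is immediate. In the second, the convex function $t\mapsto d(G_t(x),G_t(y))$ is at most $d(x,y)$ on $[0,\lambda']$. Hence $G_\lambda$ and $S_\lambda$ are nonexpansive.

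Let $p\in Z$ and $v=S_\lambda(u)$, and suppose that $d(v,p)=d(u,p)$. Put $y=G_\lambda(u)$ and $q=G_\lambda(p)$. Then $d(v,p)=d(y,q)=d(u,p)$. The convex function $d(G_t(u),G_t(p))$ attains its maximum on $[0,\lambda']$ at the interior point $\lambda$, so it is constant. Lemma 2 gives $\exp_y^{-1}u=\Pi_{y,q}\exp_q^{-1}p$.

By Proposition 2, the geodesics from $y$ to $v$ and from $q$ to $p$ are also at constant distance. Thus $\exp_y^{-1}v=\Pi_{y,q}\exp_q^{-1}p$. It follows that $u=v$, so $u\in Z$. □

**Theorem 1** *Let $K$, $M$ and $F$ be as above, let $T:K\to K$ be nonexpansive, and let $f:K\to K$ be a $\phi$-contraction. Suppose that $\Gamma=\operatorname{Fix}(T)\cap Z\neq\emptyset$, that $\{\alpha_n\}$ satisfies* (A₁)–(A₃), *and that one of the following holds:*

(a) *$M$ satisfies Assumption 1, $\alpha_n/\lambda_n^2\to0$, and $L=\sup_n\lambda_n^4/\alpha_n<\infty$;*

(b) *$\lambda_n\equiv\lambda$, and the hypothesis of Lemma 7 holds.*

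*Then $\Gamma$ is closed and convex, and HVIP* (2) *has a unique solution $x^\star=P_\Gamma f(x^\star)$. The sequence $\{u_n\}$ generated by Algorithm 1 converges to $x^\star$ whenever it is bounded.*

*In case* (b) *the sequence is always bounded. In case* (a) *it is bounded if $T(K)$ is bounded, if $D(F)$ is bounded, or if $L\le L_0$. Here $L_0>0$ depends only on the data of the problem and on $u_0$.*

*Proof* The proof has six steps. Note that $\lambda_n\to0$ in case (a), and that $\alpha_n/\lambda_n^2\to0$ in both cases.

**Step 1.** *The set $\Gamma$ is closed and convex, and* (2) *has a unique solution.*

The set $Z=\operatorname{Fix}(S_{\lambda_0})$ is closed. In case (b) it is convex by Lemma 7 and Proposition 1(iv). In case (a), let $x=\gamma(t)$ lie on the geodesic joining $p_0,p_1\in Z$. By (8) and (11), for large $n$,

$$d^2(S_{\lambda_n}(x),x)\le\kappa\lambda_n^4\,t(1-t)\,d^2(p_0,p_1).$$

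Lemma 6 gives $x\in Z$. Thus $Z$ and $\Gamma$ are closed and convex.

The mapping $P_\Gamma f$ is a $\phi$-contraction of $\Gamma$. By Proposition 1(iii), its unique fixed point $x^\star$ is the unique solution of (2).

**Step 2.** *The assertions about boundedness hold.*

Put $r=\phi(1)<1$ and fix $p\in\Gamma$. Cut the geodesic from $p$ to $x\in K$ into pieces of length $1$ and one shorter piece. This gives

$$d(f(x),f(p))\le r\,d(x,p)+1.$$

Convexity of the domain is used for the same purpose by Suzuki [20]. Choose

$$R\ge\max\Big\{d(u_0,p),\ \frac{2(1+d(f(p),p))}{1-r}\Big\}.$$

If $d(u_n,p)\le R$, then $d(f(u_n),p)\le\frac{1+r}2R$. By convexity of the distance, $d(u_{n+1},p)\le R$ then follows from

$$d(T(v_n),p)\le\Big(1+\frac{1-r}2\alpha_n\Big)R. \tag{14}$$

In case (b), inequality (14) follows from Lemma 7. If $T(K)$ or $D(F)$ is bounded, it holds for all sufficiently large $R$. In the remaining case, take $\bar\lambda$ and $\kappa$ from Proposition 3 for the ball $\bar B(p,R)$, and set

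$$L_0=\min\Big\{\bar\lambda^4,\frac{1-r}{2\kappa}\Big\}.$$

If $L\le L_0$, then $\lambda_n\le\bar\lambda$, and (11) implies (14). In each case, induction gives $d(u_n,p)\le R$ for all $n$.

From now on, assume that $\{u_n\}$ is bounded. Write

$$d_n=d(u_n,x^\star),\qquad h_n=d(u_n,v_n),\qquad z_n=T(v_n).$$

As in (13), the sequence $\{v_n\}$ is bounded. So are $\{z_n\}$ and $\{f(u_n)\}$, and hence

$$d(u_{n+1},z_n)=\alpha_nd(f(u_n),z_n)\le C\alpha_n. \tag{15}$$

In case (a), we apply Proposition 3 in the ball with center $x^\star$ and radius $1+2\sup_nd_n$. Its conclusions hold for all large $n$.

**Step 3.** *We have $\mathcal A_n[d(u_k,Z)]\to0$ and $\mathcal A_n[h_k]\to0$.*

Put $e_n=\frac12h_n^2$ in case (a), and $e_n=d_n^2-d^2(v_n,x^\star)$ in case (b). Then $e_n\ge0$. By (15), together with (11) in case (a),

$$d_{n+1}^2\le d^2(v_n,x^\star)+C\alpha_n\le d_n^2-e_n+C\alpha_n$$

for large $n$. Lemma 4(ii), with $x_k=d_k^2+C-e_k/\alpha_k$, shows that $\mathcal A_n[e_k/\alpha_k]$ is bounded. Since $\alpha_k/\lambda_k^2\to0$, it follows that

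$$\mathcal A_n[e_k/\lambda_k^2]\to0.$$

For every $\varepsilon>0$ there is $\delta>0$ such that $d(u_k,Z)\ge\varepsilon$ implies $e_k/\lambda_k^2\ge\delta$. Otherwise, compactness would give iterates $u_{k_j}\to x\notin Z$ with $e_{k_j}/\lambda_{k_j}^2\to0$. This contradicts Lemma 6 in case (a) and Lemma 7 in case (b). Consequently,

$$d(u_k,Z)\le\varepsilon+C\delta^{-1}e_k/\lambda_k^2.$$

As $\varepsilon$ is arbitrary, $\mathcal A_n[d(u_k,Z)]\to0$. Finally, (11) or the nonexpansiveness of $S_\lambda$, applied with $p=P_Z(u_k)$, gives $h_k\le C\,d(u_k,Z)$ for large $k$.

**Step 4.** *Define*

$$\ell(x)=\langle\exp_{x^\star}^{-1}f(x^\star),\exp_{x^\star}^{-1}x\rangle,\qquad\Sigma=\{x\in K:T^j(x)\in Z\text{ for all }j\ge0\}.$$

*Then*

$$\limsup_{n\to\infty}\mathcal A_n[\ell(z_k)]\le0\qquad\text{and}\qquad\mathcal A_n[d(u_k,\Sigma)]\to0. \tag{16}$$

We use the Krylov–Bogolyubov construction of invariant measures, which plays the role of the Banach limits in [18]. The measures $\mu_n=\sum_{k=0}^n\omega_{n,k}\delta_{u_k}$ are supported in a fixed compact subset of $K$, and their masses tend to $1$. Every subsequence therefore has a further subsequence converging weakly to a probability measure $\mu$. By Step 3, $\operatorname{supp}\mu\subseteq Z$.

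If $g:K\to\mathbb R$ is Lipschitz, then (15) gives

$$|g(T(u_k))-g(u_{k+1})|\le C(h_k+\alpha_k).$$

By Step 3 and Lemma 4(iii), $\mathcal A_n[g(T(u_k))-g(u_k)]\to0$. Thus $\int g\circ T\,d\mu=\int g\,d\mu$, and $\mu$ is $T$-invariant.

Lemma 3, with $Q=Z$ and $p=x^\star$, gives $\int\ell\,d\mu\le0$. Invariance also gives $\mu(T^{-j}(Z))=1$ for every $j$, so $\mu(\Sigma)=1$. These conclusions hold for every limit measure $\mu$. Hence $\limsup_n\mathcal A_n[\ell(u_k)]\le0$ and $\mathcal A_n[d(u_k,\Sigma)]\to0$. By Lemma 4(iii) and (15), we may replace $\ell(u_k)$ first by $\ell(u_{k+1})$ and then by $\ell(z_k)$.

**Step 5.** *There are numbers $\varepsilon_n\ge0$ such that*

$$d^2(z_n,x^\star)\le d_n^2+\varepsilon_n\ \text{ for large }n,\qquad\varepsilon_n\to0,\qquad\mathcal A_n[\varepsilon_k/\alpha_k]\to0. \tag{17}$$

In case (b), take $\varepsilon_n=0$. In case (a), take $\varepsilon_n=\kappa(\lambda_nh_n^{3/2}+\lambda_n^2h_n)$. The first two assertions follow from (12) and $\lambda_n\to0$.

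For the third, note that $\Sigma$ is closed, $x^\star\in\Sigma\subseteq Z$, and $T(\Sigma)\subseteq\Sigma$. Let $p_n\in\Sigma$ be a nearest point to $u_n$, and put $D_n=d(u_n,p_n)$. Then $d(p_n,x^\star)\le2d_n$, and

$$D_{n+1}\le d(u_{n+1},T(p_n))\le d(v_n,p_n)+C\alpha_n.$$

Square this inequality and apply (11) with $p=p_n$. Since $\lambda_n^4\le L\alpha_n$ and $\{D_n\}$ is bounded, we obtain

$$D_{n+1}^2\le D_n^2-\tfrac12h_n^2+C\alpha_n(D_n+\alpha_n)$$

for large $n$. Lemma 4(ii) and (16) now give

$$\tfrac12\mathcal A_n[h_k^2/\alpha_k]\le\mathcal A_n\big[D_k^2+C(D_k+\alpha_k)\big]+o(1)\to0.$$

Moreover,

$$\frac{\varepsilon_k}{\alpha_k}\le\kappa L^{1/4}\Big(\frac{h_k^2}{\alpha_k}\Big)^{3/4}+\kappa L^{1/2}\Big(\frac{h_k^2}{\alpha_k}\Big)^{1/2}.$$

Lemma 4(i) completes the proof of (17).

**Step 6.** *The sequence $\{u_n\}$ converges to $x^\star$.*

We have $u_{n+1}=\exp_{z_n}(\alpha_n\exp_{z_n}^{-1}f(u_n))$. The Hessian of $d^2(\cdot,x^\star)$ is bounded on bounded sets, so

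$$d_{n+1}^2\le d^2(z_n,x^\star)-2\alpha_n\langle\exp_{z_n}^{-1}f(u_n),\exp_{z_n}^{-1}x^\star\rangle+C\alpha_n^2.$$

By (6) and (7),

$$\|\exp_{z_n}^{-1}f(u_n)-\exp_{z_n}^{-1}f(x^\star)\|\le\phi(d_n),$$

$$\langle\exp_{z_n}^{-1}f(x^\star),\exp_{z_n}^{-1}x^\star\rangle\ge d^2(z_n,x^\star)-\ell(z_n).$$

Therefore

$$d_{n+1}^2\le(1-2\alpha_n)d^2(z_n,x^\star)+2\alpha_n\phi(d_n)\,d(z_n,x^\star)+2\alpha_n\ell(z_n)+C\alpha_n^2.$$

Put $\psi(t)=2t\phi(t)-t^2$. For large $n$, (17) yields

$$d_{n+1}^2\le(1-\alpha_n)d_n^2+\alpha_n\Big[\psi(d_n)+2\ell(z_n)+\frac{\varepsilon_n}{\alpha_n}+C(\sqrt{\varepsilon_n}+\alpha_n)\Big].$$

Let $\rho=\limsup_nd_n$. By Lemma 4, (16) and (17),

$$\rho^2\le\limsup_n\psi(d_n)=\psi(t)$$

for some cluster value $t\in[0,\rho]$ of $\{d_n\}$. If $t>0$, then $\psi(t)<t^2\le\rho^2$, which is impossible. Hence $t=0$ and $\rho=0$. □

For regular parameter sequences, the step size conditions in case (a) cannot be weakened.

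**Theorem 2** *Let $\{\alpha_n\}\subset(0,1)$ and $\{\lambda_n\}\subset(0,\infty)$ be nonincreasing. Suppose that $\alpha_n\to0$ and that, for some $c_0>0$,*

$$\frac1{\alpha_{n+1}}-\frac1{\alpha_n}\le c_0,\qquad\forall n\ge0. \tag{18}$$

*Then the following are equivalent.*

(i) *Algorithm 1 converges to the solution of* (2) *for all $\mathbb M,K,M,F,T,f,u_0$ as in Theorem 1 such that $\Gamma\ne\emptyset$, $M$ satisfies Assumption 1, and $T(K)$ is bounded.*

(ii) *$\alpha_n/\lambda_n^2\to0$ and $\sup_n\lambda_n^4/\alpha_n<\infty$.*

*Proof* The hypotheses imply (A₁)–(A₃), so (ii) implies (i) by Theorem 1. Examples 1 and 2 in Sect. 6 show that (i) fails if the first or the second condition in (ii), respectively, fails. □

*Remark 1* Let $\alpha_n=(n+2)^{-a}$ and $\lambda_n=\lambda(n+2)^{-b}$, where $0<a\le1$, $b\ge0$ and $\lambda>0$. Then statement (i) holds exactly when

$$\frac a4\le b<\frac a2.$$

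*Remark 2* Some restriction that ensures boundedness is needed in Theorem 1(a). Take $K=\mathbb R$, $M(x)=x^3$, $F=0$, $T=I$, $f=0$, $\alpha_n=1/(n+2)$ and $\lambda_n=\alpha_n^{1/4}$. If $\lambda_0u_0^2\ge5$, then induction gives $\lambda_nu_n^2\ge5$ and $|u_{n+1}|\ge2|u_n|$ for all $n$.

## 4 Consequences

Condition (4) implies the hypothesis of Lemma 7. Case (b) of Theorem 1 therefore contains [9, Theorem 2], with no assumption on the ratios $\phi(d(u_n,p))/d(u_n,p)$.

**Corollary 1** *Let $K,M,F,T,f$ be as in Theorem 1, with $\Gamma\ne\emptyset$, and assume* (A₁)–(A₃). *If* (4) *holds for all $\lambda>0$, then Algorithm 1 with a constant step size converges to the solution of* (2).

Taking $f$ constant in case (a) gives a Halpern-type method for the problem of [1], with Assumption 1 in place of (4).

**Corollary 2** *Let $K,M,F,T$ be as in Theorem 1, with $\Gamma\ne\emptyset$. Suppose that Assumption 1 and* (A₁)–(A₃) *hold. Let $f\equiv u\in K$ and $\lambda_n=\lambda\alpha_n^{1/4}$. Then $u_n\to P_\Gamma(u)$ for all sufficiently small $\lambda>0$. If $T(K)$ or $D(F)$ is bounded, this holds for every $\lambda>0$.*

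Proposition 3 also applies to the forward–backward method without a viscosity term.

**Corollary 3** *Let $M$ and $F$ be as in Sect. 3, with Assumption 1 and $Z\neq\emptyset$. Let $x_0\in K$ and $x_{n+1}=S_{\lambda_n}(x_n)$, where*

$$\sum_n\lambda_n^2=\infty,\qquad\sum_n\lambda_n^4<\infty.$$

*If $D(F)$ is bounded, or if $\sum_n\lambda_n^4$ is sufficiently small in terms of the data and $x_0$, then $\{x_n\}$ converges to a point of $Z$.*

*Proof* Fix $p\in Z$, and take $\bar\lambda,\kappa$ for the ball $\bar B(p,2d(x_0,p)+1)$. If $\sum_n\lambda_n^4\le\min\{\bar\lambda^4,1/\kappa\}$, then $\prod_n(1+\kappa\lambda_n^4)\le3$. By (11) and induction, $\{x_n\}$ stays in this ball. Thus the sequence is bounded under either hypothesis.

Summing (11) over large $n$ gives $\sum_nd^2(x_n,x_{n+1})<\infty$. Hence $\liminf_nd(x_n,x_{n+1})/\lambda_n=0$, and Lemma 6 provides a cluster point $q\in Z$. For large $m$ and $n\ge m$, inequality (11) gives

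$$d^2(x_n,q)\le d^2(x_m,q)\prod_{k\ge m}(1+C\lambda_k^4).$$

Letting $m$ run through a subsequence with $x_m\to q$ proves that $x_n\to q$. □

## 5 Nonsmooth optimization problem

Consider the problem

$$\min_{x\in\mathbb M}\ g_1(x)+g_2(x). \tag{19}$$

Here $g_1:\mathbb M\to\mathbb R$ is convex and differentiable with locally Lipschitz gradient. The function $g_2:\mathbb M\to(-\infty,\infty]$ is proper, convex and lower semicontinuous, with domain in $K$. Let $\mathbf S$ be the solution set. The subdifferential

$$\partial g_2(x)=\{\xi\in T_x\mathbb M:g_2(y)\ge g_2(x)+\langle\xi,\exp_x^{-1}y\rangle\ \text{for all }y\}$$

is a monotone vector field.

The following is a local form of the Baillon–Haddad theorem [5].

**Lemma 8** *The field $\nabla g_1$ satisfies Assumption 1. The same is true, with $\beta=1/\Lambda$, for the gradient of any smooth function whose Hessian $H$ satisfies $0\le H\le\Lambda I$ on $K$, where $\Lambda>0$.*

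*Proof* We begin with the second assertion. Call the gradient $M$, let $\gamma:[0,1]\to K$ be the geodesic from $y$ to $x$, and put

$$\Delta=M(x)-\Pi_{x,y}M(y)=\int_0^1\Pi_{x,\gamma(t)}H\gamma'(t)\,dt.$$

Then

$$\|\Delta\|^2\le\int_0^1\|H\gamma'\|^2dt\le\Lambda\int_0^1\langle H\gamma',\gamma'\rangle\,dt=\Lambda\langle\Delta,-\exp_x^{-1}y\rangle.$$

For $g_1$, work in a ball on which $\nabla g_1$ has Lipschitz constant $\Lambda>0$. By Rademacher's theorem and the symmetry of weak second derivatives, the Hessian exists and is symmetric almost everywhere. It satisfies $0\le H\le\Lambda I$ there. Fix $x$. By Fubini's theorem in polar coordinates about $x$, the computation above is valid for almost every $y$ in the ball. Continuity extends the inequality to all $y$. □

**Algorithm 2** Let $\operatorname{prox}_{\lambda g_2}(y)$ be the minimizer of $g_2+\frac1{2\lambda}d^2(\cdot,y)$, which exists and is unique [4]. For $u_0\in K$, compute

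$$v_n=\operatorname{prox}_{\lambda_ng_2}\big[\exp_{u_n}(-\lambda_n\nabla g_1(u_n))\big],\qquad u_{n+1}=\exp_{f(u_n)}\big((1-\alpha_n)\exp_{f(u_n)}^{-1}T(v_n)\big).$$

**Theorem 3** *Let $T:K\to K$ be nonexpansive with $\operatorname{Fix}(T)\cap\mathbf S\neq\emptyset$, and let $f:K\to K$ be a $\phi$-contraction. Assume* (A₁)–(A₃) *and* (5). *If $T(K)$ or the domain of $g_2$ is bounded, or if $L$ is sufficiently small, then Algorithm 2 converges to the unique fixed point of $P_{\operatorname{Fix}(T)\cap\mathbf S}f$.*

*Proof* For a convex differentiable function $g$, a point $x$ minimizes $g+g_2$ if and only if $-\nabla g(x)\in\partial g_2(x)$. This follows by restricting both functions to geodesics issuing from $x$. Taking $g=\frac1{2\lambda}d^2(\cdot,y)$ shows that $J_\lambda^{\partial g_2}=\operatorname{prox}_{\lambda g_2}$ is defined everywhere. Taking $g=g_1$ shows that $\mathbf S=(\nabla g_1+\partial g_2)^{-1}(\mathbf 0)$. Now apply Lemma 8 and Theorem 1(a). □

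## 6 Examples

In Examples 1 and 2, the sequences $\{\alpha_n\}$ and $\{\lambda_n\}$ satisfy the standing hypotheses of Theorem 2.

**Example 1** (Steps that are too short) Suppose that $\alpha_n/\lambda_n^2\not\to0$. Take

$$\mathbb M=K=\mathbb C,\qquad M=0,\qquad F(x)=\{ix\},\qquad T=P_{[0,1]},\qquad f\equiv1,\qquad u_0=1.$$

Then $\Gamma=\{0\}$ and $S_\lambda(x)=x/(1+i\lambda)$. The iterates lie in $[0,1]$ and satisfy

$$u_{n+1}=\alpha_n+\frac{1-\alpha_n}{1+\lambda_n^2}\,u_n\ge u_n+\alpha_n-(\alpha_n+\lambda_n^2)u_n.$$

There is $c>0$ such that $\lambda_m^2\le c\alpha_m$ for infinitely many $m$. For such $m$ and for $m\le n\le m+1/\alpha_m$, condition (18) gives

$$\alpha_n\ge\frac{\alpha_m}{1+c_0},\qquad\lambda_n^2\le c(1+c_0)\alpha_n.$$

If $u_n\to0$, then $u_{n+1}-u_n\ge\alpha_n/2$ throughout this range once $m$ is large. The total increase over the range is at least $1/(2+2c_0)$, a contradiction. Thus Algorithm 1 does not converge to the solution.

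**Example 2** (Steps that are too long) Suppose that $\sup_n\lambda_n^4/\alpha_n=\infty$.

*The inclusion.* Let $\mathbb M$ be the product of the hyperbolic plane and $\mathbb R^2$, written as $\mathbb R^4$ with the metric

$$dr^2+\cosh^2r\,dt^2+dz^2+da^2.$$

Let $K=\{r\ge0\}$ and $M=\nabla r$. The Hessian of $r$ has eigenvalues $0$ and $\tanh r$. By Lemma 8, $M$ satisfies Assumption 1 on $K$ with $\beta=1$.

The set $E=\{r=0\}$ is totally geodesic and flat. On $E$ we use the Euclidean coordinates $(a,b,w)$, where

$$b=\frac{t+z}{\sqrt2},\qquad w=\frac{t-z}{\sqrt2}.$$

Let $Q$ be the plane $\{w=0\}$ in $E$, and let $F$ be its normal cone field, that is, the subdifferential of its indicator function. Then $J_\lambda^F=P_Q$. Since $M$ is normal to $Q$, we have $Z=Q$.

*The forward–backward step.* We claim that there is $c_1>0$, depending only on $\lambda_0$, such that

$$S_\lambda(a,b,w)=(a,b+\chi_\lambda(w),0),\qquad c_1\lambda^2w\le\chi_\lambda(w)\le w, \tag{20}$$

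for $0\le w\le1$ and $0<\lambda\le\lambda_0$.

In the original coordinates, the forward step sends $(0,t,z,a)$ to $(-\lambda,t,z,a)$. The projection of this point onto $Q$ is $(0,t-s,t-s,a)$, where $s$ minimizes

$$\varrho(s)^2+(\sqrt2w-s)^2,\qquad\cosh\varrho(s)=\cosh\lambda\,\cosh s,\quad\varrho(s)>0.$$

Put $k(x)=x\coth x$, with $k(0)=1$. Then $\varrho\varrho'=s\,k(\varrho)/k(s)$, and the optimality condition reads

$$\sqrt2w=s\Big(1+\frac{k(\varrho)}{k(s)}\Big).$$

In particular $0\le s\le1$ and $s\le\varrho\le1+\lambda_0$. The change in the coordinate $b$ is

$$\chi_\lambda(w)=w-\sqrt2s=w\,\frac{k(\varrho)-k(s)}{k(\varrho)+k(s)}.$$

The quotient $k'(x)/\sinh x$ is positive for $x>0$ and tends to $2/3$ as $x\to0$. It is therefore bounded below by some $c>0$ on $(0,1+\lambda_0]$. Hence

$$k(\varrho)-k(s)\ge c(\cosh\varrho-\cosh s)\ge c(\cosh\lambda-1)\ge c\lambda^2/2.$$

Since $k(\varrho)+k(s)\le2k(1+\lambda_0)$, this proves (20).

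*The mappings $T$ and $f$.* Choose indices $m_0<m_1<\cdots$ with

$$\lambda_{m_j}^2\ge2^{j+1}\sqrt{\alpha_{m_j}}. \tag{21}$$

Define $\theta=\sqrt{\alpha_{m_j}}$ on $(2^{-j-1},2^{-j}]$ for $j\ge0$. For $a\in[0,1]$ put

$$A(a)=\int_0^a(1-\theta^2),\qquad W(a)=\int_0^a\theta.$$

Both functions are nondecreasing with values in $[0,1]$. The curve $(A,W)$ is $1$-Lipschitz because $(1-\theta^2)^2+\theta^2\le1$.

Write $[s]=\min\{1,\max\{0,s\}\}$, and define

$$T(a,b,w)=\big(A([a]),\,[b],\,W([a])\big)$$

on $E$. Extend $T$ to $K$ by composing with $P_E$. Then $T$ is nonexpansive with bounded range, and $\Gamma=\{(0,b,0):0\le b\le1\}$. Let $f\equiv u_0=(1,0,0)$. The solution of (2) is $x^\star=(0,0,0)$.

*Failure of convergence.* The iterates $u_n=(a_n,b_n,w_n)$ lie in $[0,1]^3\subset E$ and satisfy

$$\begin{aligned}a_{n+1}&=\alpha_n+(1-\alpha_n)A(a_n),\\b_{n+1}&=(1-\alpha_n)\,[\,b_n+\chi_{\lambda_n}(w_n)\,],\\w_{n+1}&=(1-\alpha_n)W(a_n).\end{aligned}$$

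Fix $j\ge1$. For $n\le m_j$ we have $\int_0^{2^{-j}}\theta^2\le2^{-j}\alpha_{m_j}\le\alpha_n/2$. Hence $a_n\ge2^{-j}$ implies

$$a_{n+1}\ge\alpha_n+(1-\alpha_n)(2^{-j}-\alpha_n/2)\ge2^{-j}.$$

By induction, $a_n\ge2^{-j}$ for $n\le m_j$, and therefore $W(a_n)\ge2^{-j-1}\sqrt{\alpha_{m_j}}$. Together with (20) and (21), this gives

$$(1-\alpha_n)\chi_{\lambda_n}(w_n)\ge c_2\alpha_{m_j},\qquad1\le n\le m_j,$$

where $c_2=c_1(1-\alpha_0)^2$.

Put $N_j=\lfloor1/(2c_0\alpha_{m_j})\rfloor$. By (18), $N_j\le m_j/2+1/(2c_0\alpha_0)$, so $m_j-N_j\to\infty$. Condition (18) also gives $\alpha_n\le2\alpha_{m_j}$ for $m_j-N_j\le n<m_j$.

Suppose that $b_n\to0$. Then the truncation in the recursion for $b_n$ is eventually inactive. For large $j$ and $m_j-N_j\le n<m_j$, we get

$$b_{n+1}-b_n\ge(c_2-2b_n)\alpha_{m_j}\ge\tfrac12c_2\alpha_{m_j}.$$

Summing gives $\liminf_jb_{m_j}\ge c_2/(4c_0)>0$, a contradiction. Thus $u_n\not\to x^\star$, and the proof of Theorem 2 is complete.

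*Remark 3* The exponent $4$ in (11) is optimal. In Example 2, take $p=(0,0,0)$ and $u=(0,1,c_1\lambda^2)$. By (20),

$$d^2(S_\lambda(u),p)-d^2(u,p)\ge c_1^2\lambda^4.$$

*Remark 4* Constant steps can fail even when $T=I$. Keep $K,M,F$ from Example 2, and let $f\equiv u_0=(0,0,1)$, so that $x^\star=(0,0,0)$. For $\lambda_n\equiv\lambda$ and $n\ge1$ we have $w_n=\alpha_{n-1}$ and

$$b_{n+1}-b_n\ge c_1\lambda^2(1-\alpha_n)\alpha_{n-1}-\alpha_nb_n.$$

Under (A₁) and (A₂), summation shows that $b_n\to0$ is impossible. On this single problem, Algorithm 1 fails for every constant step size.

*Remark 5* Assumption 1 cannot be replaced by monotonicity and Lipschitz continuity for any parameter sequences covered by Theorem 2. If $\alpha_n/\lambda_n^2\not\to0$, this follows from Example 1. Otherwise take $K=\mathbb C$, $M(x)=ix$, $F=0$, $f=0$ and $u_0=1$, and let $T$ be the projection onto the closed unit disc. Then $\Gamma=\{0\}$ and

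$$|u_{n+1}|=(1-\alpha_n)\min\big\{1,\sqrt{1+\lambda_n^2}\,|u_n|\big\}>0.$$

For large $n$ we have $(1-\alpha_n)^2(1+\lambda_n^2)\ge1$. Hence $|u_{n+1}|\ge\min\{1-\alpha_0,|u_n|\}$, and $u_n\not\to0$.

## 7 Conclusions

The viscosity forward–backward method on a Hadamard manifold does not need a nonexpansive forward step. If $M$ is inverse strongly monotone on bounded sets and (A₁)–(A₃) hold, then bounded iterates converge to the solution of the hierarchical problem whenever $\alpha_n=o(\lambda_n^2)$ and $\lambda_n^4=O(\alpha_n)$. Boundedness can always be ensured by scaling down the step sizes.

For the parameter sequences of Theorem 2, both conditions are necessary. The first is already needed in the Euclidean plane, while the second is caused by curvature. As in [9], the field $M$ is given only on $K$. We have not determined whether the second condition can be relaxed for fields that are inverse strongly monotone on the whole manifold.
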